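\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\Box$}
\allowdisplaybreaks

\title{The Complexity of Cluster-wise Linear Regression with One Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized cluster-wise linear regression divides $I$ entities into $K$ clusters of at least $n$ entities each, so that the total squared error of the $K$ regressions is smallest. We determine its complexity when there is a single predictor. Without the minimum size, this case is solved by a classical dynamic program over intervals. With it, optimal clusters can interleave. We give an exact algorithm that runs in time $I^{O(\log^2K)}$, up to a polynomial factor in the input length. We prove that time $I^{o(\log^2I)}$ is impossible under the Exponential Time Hypothesis, even with one observation per entity. Under that hypothesis the complexity is therefore $I^{\Theta(\log^2I)}$, and the problem is neither polynomially solvable nor NP-hard. We also give a fully polynomial approximation scheme. All results apply to weighted $K$-means on the line with a minimum cluster size.
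\end{abstract}

\section{Introduction}
Cluster-wise linear regression (CLR) divides a data set into clusters and fits one regression model to each. In the generalized problem of Park, Jiang, Klabjan and Williams \cite{Park}, each of $I$ entities carries several observations, and each of the $K$ clusters must contain at least $n$ entities. Those authors prove NP-hardness when the number of predictors is part of the input. The minimum size $n$ serves only to give every regression enough data, and it plays no part in their proof.

Suppose that a retailer groups products by one coefficient, such as the response of sales to a discount. Each product has its own least-squares slope, and a weight that measures how firmly its data determine that slope. If there is no minimum size, or if the weights are equal, some optimal solution consists of intervals of the sorted slopes. In general this fails. Take slopes $0,1,2,3$, weights $100,100,1,1$, and $K=n=2$. The only feasible partition into intervals costs $50.5$, while $\{0,2\},\{1,3\}$ costs less than $8$. A light entity can travel a long way to fill a cluster.

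We ask how hard the minimum size makes this simplest case of the model. The answer lies strictly between the two usual ones, assuming the Exponential Time Hypothesis (ETH). Our contributions are the following.
\begin{enumerate}[noitemsep]
\item We show that the clusters of an optimal solution are organized by a triangulated polygon. This replaces the interval property.
\item We give an exact algorithm with exponent $O(\log^2K)$.
\item We prove under ETH that this exponent is optimal up to a constant factor.
\item We give a fully polynomial approximation scheme, and a polynomial exact algorithm for polynomially bounded integer data.
\end{enumerate}

Section \ref{sec:form} formulates the problem and states the lower bound and the structure of optimal solutions. Section \ref{sec:alg} presents the algorithms, and Section \ref{sec:hard} describes the hard instances. The proofs are in Appendix \ref{app}. We first review earlier work.

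\subsection{Literature Review}
With two predictors, generalized CLR contains planar $K$-means, which is NP-hard \cite{MNV}. The standard exact method in fixed dimension enumerates Voronoi partitions and has an exponent linear in $K$ \cite{IKI}.

On the line, Fisher \cite{Fisher} established the interval property for weighted data without size constraints, and Chi and Lian \cite{CL} solve that case in time $O(I\log I)$. Hansen and Mukherjee \cite{HM} and Stamm and Schaub \cite{SS} treat a minimum size for unweighted data. Nielsen and Nock \cite{NN} allow size constraints but optimize over intervals only. Yu and Jin \cite{YJ} give a polynomial algorithm for weighted data with outliers. Clustering on the line is NP-hard when every cluster has its own prescribed capacity \cite{KK}, which is a different constraint from ours. For weighted data with a common minimum size, we know of no earlier quasi-polynomial algorithm, fully polynomial approximation scheme, or lower bound.

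We use several known ideas. Aurenhammer \textit{et al.} \cite{AHA} relate size-constrained least-squares assignments to power diagrams. Our diagram has the reciprocal weight as a second coordinate. The exact algorithm uses Gusfield's doubling argument for parametric shortest paths \cite{Gus}, extended to polynomial costs by Gajjar and Radhakrishnan \cite{GR}.

One step of the lower bound, Lemma \ref{lem:chain}, adapts the mirrored recursion of Carstensen \cite{Car} and Mulmuley and Shah \cite{MS}, and the variance penalty in \cite{GR}. It also uses Matsui's way of forcing products by a concave square \cite{Mat}, and a grouping of vertices in the spirit of Cygan \textit{et al.} \cite{Cyg}. These ideas account for one logarithm in the exponent. The second comes from a new construction, Lemma \ref{lem:reg}, which passes logarithmically many integers through a single cluster.

\section{Problem Formulations}\label{sec:form}
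\subsection{Weighted Slope Formulation}
Entity $i\in[I]=\{1,\dots,I\}$ has rational observations $(x_{il},y_{il})$, and $N$ denotes the encoding length of the instance. Put $w_i=\sum_lx_{il}^2$ and $b_i=\sum_lx_{il}y_{il}/w_i$, with $b_i=0$ if $w_i=0$. The error $\sum_l(y_{il}-\beta x_{il})^2$ equals a nonnegative constant plus
\[
f_i(\beta)=w_i(\beta-b_i)^2 .
\]
A partition $C_1,\dots,C_K$ of $[I]$ is \emph{feasible} if $|C_k|\ge n$ for all $k$, and we assume $I\ge Kn$. The problem is
\begin{equation}\label{eq:clr}
\min_{C_1,\dots,C_K\text{ feasible}}\ \ \min_{\beta_1,\dots,\beta_K\in\mathbb R}\ \ \sum_{k=1}^K\sum_{i\in C_k}f_i(\beta_k).
\end{equation}

ETH states that, for some $c>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{c\nu})$. It implies that 3-colorability of $\nu$-vertex graphs of maximum degree four cannot be decided in time $2^{o(\nu)}$ \cite{IPZ,Cyg}.

\begin{theorem}\label{thm:lower}
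Under ETH, no algorithm solves \eqref{eq:clr} in time $I^{o(\log^2I)}N^{O(1)}$, even if every entity has one observation.
\end{theorem}

For the algorithms, we may assume that the weights are positive and have distinct subset sums. To see this, clear denominators so that the weights are integers. Distinct numbers among zero and the partition costs differ by at least some known $g=2^{-N^{O(1)}}$. Replace $w_i$ by $w_i+\tau2^i$, where $0<\tau<2^{-I-1}$ is so small that every assignment to slopes in $[\min b_i,\max b_i]$ rises in cost by less than $\eps g$. With $\eps=1$, optimal partitions of the new instance are optimal for the old one. With small $\eps$, a $(1+\eps)$-approximation for the new instance is a $(1+O(\eps))$-approximation for the old one.

\subsection{Triangulation Formulation}
Represent entity $i$ by the point $p_i=(b_i,1/w_i)$. Draw at most $c$ lines that avoid these points, and take the entities in some of the resulting regions. Let $\F_c$ be the family of all sets obtained in this way. A line splits the points in $O(I^2)$ ways, and $c$ lines create $O(c^2)$ regions. Hence $\F_c$ can be listed in $I^{O(c)}2^{O(c^2)}$ steps.

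We identify the clusters with the vertices $1,\dots,K$ of a convex polygon. For $K=2$, a triangulation is a single edge. Given a set $Y$ of edges of a triangulation, a triangle is \emph{mixed} if it has edges both in and outside $Y$.

\begin{lemma}\label{lem:tri}
Let $K\ge2$ and fix $\beta_1\le\dots\le\beta_K$. There are a feasible partition of least cost for these slopes, a triangulation of the polygon, and a division of each $C_h$ into possibly empty sets $D_{hv}$, one for each neighbor $v$ of $h$, such that:
\begin{enumerate}[noitemsep,label=(\alph*)]
\item every $D_{hv}$ belongs to $\F_3$;
\item if an edge set $Y$ has $t$ mixed triangles, then $D(Y)=\bigcup_{hv\in Y}(D_{hv}\cup D_{vh})$ belongs to $\F_{2t}$.
\end{enumerate}
\end{lemma}

A single cluster may have many neighbors and no short description. The next lemma builds one such cluster in pieces, while dividing the others into small groups.

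\begin{lemma}\label{lem:sep}
Let $K\ge2$. There are an optimal partition, one of its clusters $C_h$, and sets $\emptyset=U_0\subset\dots\subset U_s=[I]$ in $\F_c$, where $c=7\lceil1+\log_2K\rceil$, with the following property. Each $U_t\setminus U_{t-1}$ consists of a subset of $C_h$ that belongs to $\F_3$, together with at least one and at most $3K/4$ entire clusters other than $C_h$.
\end{lemma}

\section{Algorithms}\label{sec:alg}
\subsection{Exact Algorithm}
The procedure $\mathrm{Solve}(S,k)$ finds a best partition of $S\subseteq[I]$ into $k$ clusters of size at least $n$. It treats the slope $\beta$ of the cluster $C_h$ as a parameter.

\begin{itemize}[noitemsep]
\item[] \textbf{Step 1} If $|S|<kn$, return cost $\infty$. If $k=1$, return $S$.
\item[] \textbf{Step 2} Form the families $\F_3$ and $\F_c$ for the entities in $S$, with $c=7\lceil1+\log_2k\rceil$. Create a node $(U,\kappa,a)$ for all $U\in\F_c$, $0\le\kappa<k$ and $0\le a\le|S|$.
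\item[] \textbf{Step 3} For $U\subset U'$ in $\F_c$, $D\in\F_3$ with $D\subseteq U'\setminus U$, and $1\le\kappa'\le3k/4$, join each node $(U,\kappa,a)$ to $(U',\kappa+\kappa',a+|D|)$. The cost of this arc is $\sum_{i\in D}f_i(\beta)$ plus the cost of $\mathrm{Solve}(U'\setminus(U\cup D),\kappa')$. Omit arcs of infinite cost.
\item[] \textbf{Step 4} Consider the paths from $(\emptyset,0,0)$ to the nodes $(S,k-1,a)$ with $a\ge n$. Compute the lower envelope of their costs as functions of $\beta$, and return the partition described by a path that attains its minimum.
\end{itemize}

\begin{theorem}\label{thm:upper}
$\mathrm{Solve}([I],K)$ solves \eqref{eq:clr} in time $I^{O(\log^2K)}N^{O(1)}$.
\end{theorem}

The decision version of \eqref{eq:clr} belongs to NP. Under ETH it is not in P, by Theorem \ref{thm:lower}. It is not NP-hard either, since Theorem \ref{thm:upper} would then solve 3-SAT in quasi-polynomial time.

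\subsection{Approximation Algorithm}\label{sec:dp}
If the slopes are restricted to a finite set $Z$, a polynomial dynamic program suffices. A state is a tuple $(U,z,z',a,a',\kappa)$ with $U\in\F_2$ and $z,z'\in Z$. It stands for a division of $U$ into $a$ entities fitted with slope $z$, $a'$ entities fitted with slope $z'$, and $\kappa$ finished clusters. Below, $D$ and $D'$ range over $\F_3$ and cost $\sum_{i\in D}f_i(z)+\sum_{i\in D'}f_i(z')$. Each state keeps its cheapest construction.

\begin{itemize}[noitemsep]
\item[] \textbf{Step 1} For each disjoint union $U=D\cup D'$, construct $(U,z,z',|D|,|D'|,0)$.
\item[] \textbf{Step 2} Proceed by increasing $\kappa$. Take states $(U_1,z,z'',a_1,a_1',\kappa_1)$ and $(U_2,z'',z',a_2,a_2',\kappa_2)$ with $a_1'+a_2\ge n$. For each disjoint union $U=U_1\cup U_2\cup D\cup D'$, add the costs and construct $(U,z,z',a_1+|D|,a_2'+|D'|,\kappa_1+\kappa_2+1)$. This finishes a cluster with slope $z''$.
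\item[] \textbf{Step 3} Return the best state with $U=[I]$, $a,a'\ge n$ and $\kappa=K-2$.
\end{itemize}

\begin{theorem}\label{thm:fptas}
A feasible partition within a factor $1+\eps$ of the optimum can be found in time polynomial in $N$ and $1/\eps$. If the observations are integers of absolute value at most $R$, an optimal partition can be found in time polynomial in $N$ and $R$.
\end{theorem}

\section{Hard Instances}\label{sec:hard}
Theorem \ref{thm:lower} rests on three lemmas. We write $[\pm m]=\{-m,\dots,m\}$. Functions on this set are given as tables, and all data are rational.

\subsection{Arc Systems}
An \emph{arc system} has \emph{sites} $v$ with distinct positions $\beta_v$, heights $\lambda_v$, and coefficients $\gamma_v>0$. Each site is \emph{open} or \emph{closed}. An \emph{arc} $e$ leads from a site to a site on its right. It has a bound $m_e$, a convex function $\psi_e$ on $[\pm m_e]$, and a strictly convex quadratic $P_e$ such that
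\begin{equation}\label{eq:above}
P_e(\beta_v)\ge\lambda_v\ \text{ for every site $v$, with equality exactly at the two ends of $e$.}
\end{equation}
A \emph{flow} assigns a value $z_e\in[\pm m_e]$ to each arc, so that inflow equals outflow at every closed site. Its \emph{energy} is
\[
\sum_e\psi_e(z_e)-\sum_v\gamma_vF_v^2,\qquad\text{where}\qquad
F_v=\sum_{e\text{ enters }v}P_e'(\beta_v)z_e-\sum_{e\text{ leaves }v}P_e'(\beta_v)z_e .
\]
We call $F_v$ the \emph{force} at $v$. A site will become a cluster, and an arc a group of entities that are almost indifferent between two clusters. The term $-\gamma_vF_v^2$ is the gain from refitting the slope of a cluster.

\begin{lemma}\label{lem:real}
Given an arc system and $\Delta>0$, one can construct in polynomial time an instance of \eqref{eq:clr}, with one observation per entity, whose optimal value distinguishes minimum energy at most $0$ from minimum energy at least $\Delta$.
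\end{lemma}

\subsection{Registers}
Call $\boldsymbol\eps=(\eps_1,\dots,\eps_d)$ \emph{$m$-steep} if $0<\eps_j\le\eps_{j-1}^2/(10^4m)$ for all $j$, where $\eps_0=1$. If a vector $\boldsymbol\xi$ has entries in $\frac12\mathbb Z\cap[-4m,4m]$ and its first nonzero entry has index $l$, a geometric series gives
\begin{equation}\label{eq:steep}
|\langle\boldsymbol\eps,\boldsymbol\xi\rangle|\ge\eps_l/4 .
\end{equation}
A \emph{register} is a piece of an arc system between two end sites. Its flows and energy are defined without any constraint or force term at those two sites.

\begin{lemma}\label{lem:reg}
Let $\boldsymbol\eps$ be $m$-steep. There is a register with sites at $0,1,\dots,7^d$ and all bounds equal to $m$, whose heights and quadratics depend only on $\boldsymbol\eps$, as follows. The ends have height zero and the other sites have negative height. Exactly $d$ arcs leave the left end, with derivatives $-\eps_1,\dots,-\eps_d$ there. Exactly $d$ arcs enter the right end, with derivatives $\eps_1,\dots,\eps_d$ there. Let $\boldsymbol\xi$ and $\boldsymbol\xi'$ be the flow values on these two groups of arcs.

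For any numbers $c,\Lambda$ and tables $g_1,\dots,g_d$, the $\psi_e$ and $\gamma_v$ can be chosen so that every flow has energy at least $\Lambda$ or satisfies
\begin{equation}\label{eq:good}
\boldsymbol\xi'=-\boldsymbol\xi,\qquad\text{energy}=c\langle\boldsymbol\eps,\boldsymbol\xi\rangle^2+\sum_jg_j(\xi_j),
\end{equation}
and so that every $\boldsymbol\xi\in[\pm m]^d$ occurs in a flow satisfying \eqref{eq:good}. The construction takes time polynomial in $7^d$ and the length of its input.
\end{lemma}

\subsection{Chain Problems}
Put $\eta_0=1$, $\eta_j=\eta_{j-1}^2/(4\cdot10^4m)$, and $A(\boldsymbol s)=\sum_{j=1}^d\eta_js_j$. A \emph{chain problem} has variables $\boldsymbol s_0,\dots,\boldsymbol s_T\in[\pm m]^d$, a list of equations of the form $s_{tj}=s_{tj'}$, and an objective
\begin{equation}\label{eq:chain}
\Phi=\sum_t\Big(c_tA(\boldsymbol s_t)^2+\sum_jg_{tj}(s_{tj})\Big)+\sum_{t\ge1}\kappa_t\big(A(\boldsymbol s_t)-A(\boldsymbol s_{t-1})\big)^2-\Big(\sum_t\alpha_tA(\boldsymbol s_t)\Big)^2
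\end{equation}
with all $\kappa_t>0$. A \emph{solution} is a choice of the variables that satisfies the equations.

\begin{lemma}\label{lem:chain}
Let $G$ be a graph of maximum degree four with at most $r^3$ vertices. In time $2^{O(r)}$ one can construct a number $\Delta>0$ and a chain problem with $d=2r$, $T=2^r-1$ and $m=2^{O(r)}$ with the following properties. If $G$ is 3-colorable, some solution with entries in $[0,m/2]$ has $\Phi=0$. Otherwise, every solution has $\Phi\ge\Delta$.
\end{lemma}

To prove Theorem \ref{thm:lower}, we store the vectors $\boldsymbol s_t$ in a row of registers and obtain the last term of \eqref{eq:chain} from one additional cluster.

\section{Conclusions}
Under ETH, the minimum cluster size raises the complexity of one-predictor CLR from nearly linear to $I^{\Theta(\log^2I)}$. The difficulty is confined to exact optimization with long numbers, as Theorem \ref{thm:fptas} shows. Our algorithms have large exponents and are not proposed for practical use. The hard instances have a growing minimum size and clusters of unequal sizes. We leave open whether the problem is polynomially solvable for fixed $n\ge2$, or when $I=Kn$.

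\begin{thebibliography}{99}\small
\bibitem{AHA} F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica}, 20, 1998.
\bibitem{Car} P. J. Carstensen. \emph{The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}. PhD thesis, University of Michigan, 1983.
\bibitem{CL} S. Chi and J. Lian. A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs. arXiv:2611.37194, 2026.
\bibitem{Cyg} M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Soca{\l}a. Tight lower bounds on graph embedding problems. \emph{J. ACM}, 64, 2017.
\bibitem{Fisher} W. D. Fisher. On grouping for maximum homogeneity. \emph{J. Amer. Statist. Assoc.}, 53, 1958.
\bibitem{GR} K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. \emph{FOCS}, 2019. arXiv:1811.05115.
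\bibitem{Gus} D. Gusfield. \emph{Sensitivity Analysis for Combinatorial Optimization}. PhD thesis, University of California, Berkeley, 1980.
\bibitem{HM} S. L. Hansen and S. Mukherjee. A polynomial algorithm for optimal univariate microaggregation. \emph{IEEE Trans. Knowl. Data Eng.}, 15, 2003.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63, 2001.
\bibitem{IKI} M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. \emph{SoCG}, 1994.
\bibitem{KK} A. A. Kurochkina and A. A. Kurochkin. On the $m$-clustering problem on the line. \emph{CEUR Workshop Proceedings}, 1623, 2016.
\bibitem{MNV} M. Mahajan, P. Nimbhorkar, and K. Varadarajan. The planar $k$-means problem is NP-hard. \emph{Theoret. Comput. Sci.}, 442, 2012.
\bibitem{Mat} T. Matsui. NP-hardness of linear multiplicative programming and related problems. \emph{J. Global Optim.}, 9, 1996.
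\bibitem{MS} K. Mulmuley and P. Shah. A lower bound for the shortest path problem. \emph{J. Comput. System Sci.}, 63, 2001.
\bibitem{NN} F. Nielsen and R. Nock. Optimal interval clustering: Application to Bregman clustering and statistical mixture learning. arXiv:1403.2485, 2014.
\bibitem{Park} Y. W. Park, Y. Jiang, D. Klabjan, and L. Williams. Algorithms for generalized cluster-wise linear regression. arXiv:1607.01417, 2016.
\bibitem{SA} M. Sharir and P. K. Agarwal. \emph{Davenport--Schinzel Sequences and Their Geometric Applications}. Cambridge University Press, 1995.
\bibitem{SS} F. I. Stamm and M. T. Schaub. Faster optimal univariate microaggregation. \emph{Trans. Mach. Learn. Res.}, 2024.
\bibitem{YJ} J. Yu and B. Jin. Exact polynomial-time algorithms for weighted partial $K$-means with individual exclusion costs. arXiv:2612.05325, 2026.
\end{thebibliography}

\appendix
\section*{APPENDIX}
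\section{Proof of Theorems}\label{app}

\subsection{Proof of Lemma \ref{lem:tri}}
Since the weights have distinct subset sums, different ordered partitions have different costs as polynomials in the slopes. Perturb the slopes so that they increase strictly and the best feasible partition is unique. If the perturbation is small, this partition is also best for the original slopes.

The partition is the unique optimum of a transportation linear program. By strict complementarity, there are multipliers $\lambda_k$ such that
\[
f_i(\beta_k)-\lambda_k<f_i(\beta_j)-\lambda_j\qquad(i\in C_k,\ j\ne k).
\]
On the half-plane $H=\{(b,u):u\ge0\}$ define
\[
\ell_k(b,u)=\beta_k^2-2b\beta_k-\lambda_ku,\qquad
V_k=\{p\in H:\ell_k(p)=\min_j\ell_j(p)\},\qquad
\phi_{hv}=\frac{\ell_v-\ell_h}{(\beta_v-\beta_h)^2}.
\]
For $i\in C_k$, the point $p_i$ lies in the convex cell $V_k$ and in no other. The same holds for $o_k=(\beta_k,0)$, because $\phi_{kv}(o_k)=1$ for all $v\neq k$. Perturb the multipliers, keeping the strict inequalities, so that two generic conditions hold. No four points $(\beta_k,\lambda_k)$ lie on a polynomial of degree at most two. For all $h$ and $i$, the numbers $\phi_{hv}(p_i)$, $v\ne h$, are distinct and nonzero.

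\emph{The triangulation.} Join two vertices if their cells meet. Suppose that two of these edges cross, say $p\in V_{k_1}\cap V_{k_3}$ and $p'\in V_{k_2}\cap V_{k_4}$ with $k_1<k_2<k_3<k_4$. Only consecutive cells meet on the line $u=0$, so both points have $u>0$. For $p=(b,u)$ put
\[
P(\beta)=\big(\beta^2-2b\beta-\min_j\ell_j(p)\big)/u .
\]
Then $P(\beta_k)\ge\lambda_k$, with equality exactly when $p\in V_k$. Define $\tilde P$ in the same way from $p'$. The values of $P-\tilde P$ at the four slopes alternate weakly in sign. Their third divided difference is zero, so all four values are zero. Thus $P$ passes through four points $(\beta_k,\lambda_k)$, a contradiction. We can therefore extend the graph to a triangulation. Let $N(h)$ be the set of neighbors of $h$ in it.

The inequalities $\phi_{hv}\ge0$ for $v\in N(h)$ suffice to define $V_h$ in $H$. Indeed, suppose that $p\notin V_h$ satisfies them. The segment from $o_h$ to $p$ leaves $V_h$ at an interior point of the segment, where $\phi_{hv}=0$ for some $v\in N(h)$. This contradicts $\phi_{hv}(o_h)=1$ and $\phi_{hv}(p)\ge0$.

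Let $R_{hv}$ be the set of points of $V_h$ at which $v$ minimizes $\phi_{hv}$ over $N(h)$. Let $D_{hv}=\{i:p_i\in R_{hv}\}$. These sets divide $C_h$.

\emph{Corner lines.} The coefficient of $b$ in $\phi_{hv}$ is $-2/(\beta_v-\beta_h)$. It increases strictly along the cyclic order $h+1,\dots,K,1,\dots,h-1$. A corner of a triangle at $h$ splits $N(h)$ into an initial and a final part of this order. Consider the minimum of $\phi_{hv}$ over the first part minus its minimum over the second. This function is piecewise linear, strictly decreasing in $b$, and positively homogeneous about $o_h$. Hence it vanishes in $H$ exactly on a nonhorizontal ray from $o_h$. We call the line through this ray the line of the corner. It contains no $p_i$.

Membership in $D_{hv}$ is decided by the line $\phi_{hv}=0$ and the lines of the at most two corners at $h$ next to the edge $hv$. This proves (a).

For (b), call a corner mixed if exactly one of its two edges is in $Y$. There are $2t$ mixed corners. Suppose that $p\in R_{hv}\cap R_{h'v'}$, where $hv\in Y$ and $h'v'\notin Y$. If $h=h'$, then $v$ and $v'$ both attain the minimum at $p$. So $p$ lies on the line of every corner between them, and one of these corners is mixed. If $h\ne h'$, then $hh'$ is an edge and $p\in R_{hh'}\cap R_{h'h}$. The previous case now applies at $h$ or at $h'$.

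Thus the closed set formed by the $R_{hv}$ with $hv\in Y$ and the closed set formed by the others cover $H$, and they meet only on $2t$ lines. By connectedness, each region cut from $H$ by these lines lies in just one of the two sets. \done

\subsection{Proof of Lemma \ref{lem:sep}}
Apply Lemma \ref{lem:tri} to optimal slopes. For $K=2$, take $s=1$. For $K\ge3$, draw the polygon as a regular one and take a triangle that contains its center. Each side of this triangle cuts off at most $K/2$ sides of the polygon, so two of its sides cut off at least $K/4$ each. Let $h$ be their common vertex. Relabel the other vertices $1,\dots,K-1$ in cyclic order from $h$, and let $1=v_1<\dots<v_s=K-1$ be the neighbors of $h$.

For $t<s$, start at the edge $v_tv_{t+1}$. While the current edge $ab$ has $b>a+1$, take the triangle on $ab$ whose third vertex lies between $a$ and $b$, and move to the other side of it that spans fewer labels. We visit at most $1+\log_2K$ edges and stop at an edge $\{g_t,g_t+1\}$. Put $A_t=[g_t]$. Since edges do not cross, the visited edges are exactly those from $A_t$ to $[K-1]\setminus A_t$.

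Let $Y_t$ be the set of edges inside $A_t\cup\{h\}$, and put
\[
U_t=\bigcup_{a\in A_t}C_a\ \cup\ \bigcup_{q\le t}D_{hv_q}
=D(Y_t)\ \cup\bigcup_{ab\text{ visited},\ a\in A_t}D_{ab}.
\]
Every mixed triangle of $Y_t$ contains a visited edge, and each edge lies in at most two triangles. By Lemma \ref{lem:tri}, seven lines per visited edge determine $U_t$. Hence $U_t\in\F_c$.

Put $g_0=0$, $g_s=K-1$ and $U_s=[I]$. Then $U_t\setminus U_{t-1}$ consists of $D_{hv_t}$ and the clusters $g_{t-1}+1,\dots,g_t$. This range contains exactly one neighbor of $h$. The central triangle has vertices $h,v_q,v_{q+1}$ with $v_q\ge K/4$ and $v_{q+1}\le3K/4$. The range lies entirely below $v_{q+1}$ or entirely above $v_q$, so it has at most $3K/4$ members. \done

\subsection{Proof of Theorem \ref{thm:upper}}
We use induction on $k$. Every path in Step 4 describes a feasible partition of $S$, in which the sets $D$ together form one cluster with slope $\beta$. By Lemma \ref{lem:sep}, some path and some $\beta$ attain the optimum. So the algorithm is correct.

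Since $k\le I$, the graph has at most $M=I^{O(\log k)}$ nodes and arcs. Every path has fewer than $k$ arcs. For each pair of nodes and each $q$, we keep a list that contains, for every $\beta$, a shortest path among those with at most $2^q$ arcs. For $q=0$ the lists have size at most $M$.

Suppose that the lists for $q$ have size at most $B$. The lower envelope of $B$ polynomials of degree at most two has at most $2B-1$ pieces \cite{SA}. For a fixed middle node, overlaying two envelopes therefore yields at most $4B$ concatenated paths. The lists for $q+1$ have size at most $4MB$, and the final lists have size $M^{O(\log k)}$. All coefficients are sums of at most $I$ coefficients of the $f_i$ and cluster costs, so they have polynomial length. The breakpoints are roots of quadratics and can be compared exactly in polynomial time.

Up to a factor $N^{O(1)}$, the running time for at most $k$ clusters thus satisfies
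\[
T(k)\le I^{O(\log k)}\,T(\lfloor3k/4\rfloor)+I^{O(\log^2k)} .
\]
The recursion has depth $O(\log K)$, and so $T(K)=I^{O(\log^2K)}$. \done

\subsection{Proof of Theorem \ref{thm:fptas}}
Assume $K\ge2$. The program of Section \ref{sec:dp} has polynomially many states and transitions in $I$ and $|Z|$, and it produces only feasible partitions. Apply Lemma \ref{lem:tri} to the best slopes from $Z$. For an edge $jk$ with $j<k$, let $U_{jk}=D(Y)$, where $Y$ is the set of edges inside $\{j,\dots,k\}$. There is at most one mixed triangle, so $U_{jk}\in\F_2$. This set consists of the clusters strictly between $j$ and $k$, and parts of $C_j$ and $C_k$.

If $k=j+1$, then $U_{jk}=D_{jk}\cup D_{kj}$. Otherwise there is a triangle $j<l<k$, and $U_{jk}$ is the disjoint union of $U_{jl}$, $U_{lk}$, $D_{jk}$ and $D_{kj}$. These are the transitions of Steps 1 and 2, and $U_{1K}=[I]$. So the program is optimal over $Z$.

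Now let an optimal cluster have total weight $W$, slope $\beta$ and cost $c$. Let $b_i$ be its member nearest to $\beta$, at distance $\rho$. Then $W\rho^2\le c$. Moreover, $\rho=0$ or $2^{-B}\le\rho\le2^B$, for a known $B=N^{O(1)}$. Let $Z$ consist of all $b_i$ and all $b_i\pm2^{-B}(1+\eps)^q$ with $q\ge0$ and offset at most $2^B$. Some $z\in Z$ has $|z-\beta|\le\eps\rho$, and using it adds $W(z-\beta)^2\le\eps^2c$ to the cost. This proves the first claim.

For the second, let $Z$ contain all fractions with numerator and denominator of absolute value at most $NR^2$. It contains optimal slopes of the unperturbed instance. The returned partition therefore exceeds the optimum by less than $g$, and so it is optimal. \done

\subsection{Proof of Lemma \ref{lem:real}}
\emph{Normalizing the heights.} We first arrange that open sites have height zero and closed sites have positive height. Add a constant to all heights and quadratics so that all heights are positive. For each open site $v$, add a new open site $v^*$ of height zero at $\beta_v+\zeta$, and declare $v$ closed. With $t=(\beta-\beta_v)/\zeta$, join $v$ to $v^*$ by three arcs with quadratics
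\[
\lambda_v(1-t)(1-2t),\qquad\lambda_v(1-t)(1-t/2),\qquad\lambda_v(1-t)(1-t/2).
\]
Each has as its bound the sum of the old bounds at $v$. For small $\zeta>0$, the old quadratics are positive at $v^*$, and the new ones are arbitrarily large at all sites other than $v$ and $v^*$. So \eqref{eq:above} holds.

Flow values $z_1,z_2,z_3$ on these arcs add $\frac{3\lambda_v}{2\zeta}(2z_1+z_2+z_3)$ to $F_v$ and give $F_{v^*}=\frac{\lambda_v}{2\zeta}(2z_1-z_2-z_3)$. Choose their functions $\psi_e$ and the coefficient $\gamma_{v^*}$ to contribute
\[
\Gamma\big[8z_1^2+4z_2^2+4z_3^2-(2z_1-z_2-z_3)^2\big]
=\Gamma\big[2(z_1+z_2)^2+2(z_1+z_3)^2+(z_2-z_3)^2\big].
\]
For large $\Gamma$, a flow of minimum energy has $(z_1,z_2,z_3)=(z,-z,-z)$. Such values absorb any imbalance at $v$ without changing $F_v$ or the energy. The minimum energy is therefore preserved.

\emph{The entities.} Every strictly convex quadratic equals $w(\beta-b)^2$ plus a constant. Constants shift all costs equally, so we describe entities by quadratics. Let $K$ be the number of sites, $n=3+\sum_em_e$, and $M_v=\sum_{e\ni v}m_e$. Let $\delta>0$ be small.

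An arc $e$ from $v$ to $v'$ gives $2m_e$ \emph{light} entities. The $i$th has the quadratic
\[
P_e(\beta)+\delta\,\frac{\beta-\beta_v}{\beta_{v'}-\beta_v}\,\big(\psi_e(i-m_e)-\psi_e(i-1-m_e)\big).
\]
A site $v$ gives $n$ identical \emph{anchors} if it is open, and $n-M_v$ if it is closed. Their quadratics sum to
\[
\frac{(\beta-\beta_v)^2}{4\delta\gamma_v}-(\beta-\beta_v)\sum_{e\ni v}m_eP_e'(\beta_v).
\]

\emph{The optimal cost.} Form one cluster per site, and divide the entities of each arc equally between its ends. This partition is feasible and costs $O(1)$ as $\delta\to0$. A partition that puts anchors of two sites together costs $\Omega(1/\delta)$. There are $K$ sites and $K$ clusters, so in an optimal partition each cluster holds all anchors of exactly one site.

In such a partition, the cluster of $v$ costs $\sum P_e(\beta_v)+O(\delta)$, where the sum is over its light entities. A closed site needs at least $M_v$ light entities. By \eqref{eq:above}, the leading terms add up to at least $c_0=\sum_v\lambda_vM_v$. Equality holds exactly when every light entity is at an end of its arc and every closed site has $M_v$ of them. For small $\delta$, an optimal partition has this form.

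Let $m_e+z_e$ entities of arc $e$ be at its right end. The partitions just described correspond precisely to flows $z$. Since $\psi_e$ is convex, the best choice of these entities contributes $\delta(\psi_e(z_e)-\psi_e(-m_e))$. The total quadratic of the cluster of $v$ has derivative $F_v+O(\delta)$ at $\beta_v$, and leading coefficient $1/(4\delta\gamma_v)+O(1)$. Its minimum lies $\delta\gamma_vF_v^2+O(\delta^2)$ below its value at $\beta_v$. The optimal cost is therefore
\[
c_0+\delta\Big(\text{minimum energy}-\sum_e\psi_e(-m_e)\Big)+O(\delta^2).
\]
All implied constants, and the reciprocals of all positive gaps used above, are at most exponential in a polynomial of the input length. Hence $\zeta$, $\Gamma$ and $\delta$ can be chosen, in this order, with polynomial length and with error below $\delta\Delta/4$.

Finally, represent $w_i(\beta-b_i)^2$ by the observation $(x_i,x_ib_i)$, where $x_i$ is rational and $w_i\le x_i^2\le(1+\zeta')w_i$. This changes each partition cost by a factor in $[1,1+\zeta']$. Polynomially many bits keep the additional error below $\delta\Delta/4$. \done

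\subsection{Proof of Lemma \ref{lem:reg}}
\emph{Geometry.} A \emph{block of level $j$} is an interval between consecutive multiples of $7^j$. For $j\ge1$, parametrize it affinely by $t\in[0,7]$. Its \emph{own sites} are $t=1,\dots,6$, and they are said to have level $j$. Every site except $0$ and $7^d$ is an own site of exactly one block. The two ends have level $d+1$.

Put $u=\eps_j/15$, $H_j=7^{j-1}u$ and $H_{d+1}=0$. Steepness gives $H_{j+1}\le H_j/1000$. Own site $i$ has height $2H_j\,i(i-7)\in[-24H_j,-12H_j]$. It is open for $i=3$ and closed otherwise. For $i=0,\dots,6$, join $t=i$ to $t=i+1$ by an arc with quadratic
\[
H_j\big[2t(t-7)+(t-i)(t-i-1)\big].
\]
The ends of the block have heights $\lambda,\lambda'\in[-24H_{j+1},0]$. To meet them, add $\lambda(1-t^2)$ to the quadratic of arc $0$, and $\lambda'(1-(7-t)^2)$ to that of arc $6$. Both corrections are convex, and they are nonnegative at every integer $t$ other than the respective end of the block.

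We check \eqref{eq:above}. A site of level at least $j$, inside or outside the block, has an integer coordinate $t$ and height at most $2H_jt(t-7)$. Unless it is an end of the arc, the quadratic is strictly larger than this. A site of lower level has height at most $-12H_{j-1}$, while the quadratic is everywhere at least $-25H_j-24H_{j+1}$.

The derivatives in $\beta$ at the two ends of the block are exactly $-\eps_j$ and $\eps_j$. At own site $i$, the entering and leaving arcs of the block have derivatives
\[
p_i=(4i-13)u,\qquad q_i=(4i-15)u,
\]
except that the corrections raise $p_1$ and lower $q_6$ by at most $u$. Thus $|p_i|,|q_i|\le\eps_j$. The difference $k_i=p_i-q_i$ equals $2u$ for $2\le i\le5$ and lies in $[2u,3u]$ for $i=1,6$.

\emph{Energy.} We prove the claim for every block of level $j$, with weights $\eps_1,\dots,\eps_j$, by induction. A block of level zero has no arcs, and there is nothing to prove. For $j\ge1$ and a large number $\Gamma$, give the own sites the coefficients
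\[
\gamma_1=\frac{3u\Gamma+c\eps_j/2}{k_1},\qquad\gamma_2=\gamma_3=\gamma_4=\Gamma,\qquad\gamma_5=\frac\Gamma2,\qquad\gamma_6=\frac{2u\Gamma}{k_6}.
\]
They lie in $[\Gamma/2,2\Gamma]$. Give the seven arcs the functions $\psi_1=\dots=\psi_5=0$ and
\[
\psi_0(z)=(\gamma_1k_1^2+8u^2\Gamma+c\eps_j^2)z^2+g_j(z),\qquad
\psi_6(z)=(\gamma_6k_6^2+18u^2\Gamma)z^2 .
\]
These are convex for large $\Gamma$.

Apply the induction hypothesis to sub-block $i=0,\dots,6$ with coefficient $2\gamma_i+2\gamma_{i+1}$, where $\gamma_0=\gamma_7=0$. For sub-block $0$, add $c$ to this coefficient and use the tables $g_1,\dots,g_{j-1}$. For the others, use zero tables. Choose the threshold of the sub-blocks after $\Gamma$, so large that the block has energy at least $\Lambda$ unless all seven satisfy \eqref{eq:good}.

Assume that they do. Let $\boldsymbol\xi^i$ be the flow vector at the left end of sub-block $i$, and put $a_i=(-1)^i\sum_{l<j}\eps_l\xi^i_l$. Let $z_0,\dots,z_6$ be the flow values on the seven arcs. The force at own site $i$ is
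\[
(-1)^i(a_{i-1}+a_i)+\varphi_i,\qquad\text{where }\varphi_i=p_iz_{i-1}-q_iz_i .
\]
The energy of the block is therefore
\begin{equation}\label{eq:block}
\sum_{i=1}^6\gamma_i\big[(a_{i-1}-a_i)^2-2(-1)^i(a_{i-1}+a_i)\varphi_i-\varphi_i^2\big]+\psi_0(z_0)+\psi_6(z_6)+ca_0^2+\sum_{l<j}g_l(\xi^0_l).
\end{equation}

Suppose first that $\boldsymbol\xi^i\ne-\boldsymbol\xi^{i-1}$ for some $i$. By \eqref{eq:steep}, the term $\gamma_i(a_{i-1}-a_i)^2$ is at least $\Gamma\eps_{j-1}^2/32$. We have $|a_i|\le1/2$ and $|\varphi_i|\le2m\eps_j\le1$. So the terms containing the $\varphi_i$ total at most $72m\eps_j\Gamma\le\Gamma\eps_{j-1}^2/64$ in absolute value. The remaining terms are bounded below independently of $\Gamma$. For large $\Gamma$, the energy is at least $\Lambda$.

Otherwise all $a_i$ equal one number $a$, and the arcs of the sub-blocks balance at every own site. The constraints at the closed sites then say exactly that $z_0=z_1=z_2$ and $z_3=z_4=z_5=z_6$. Call these values $z$ and $z'$. Now
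\[
(\varphi_1,\dots,\varphi_6)=\big(k_1z,\ 2uz,\ u(3z'-z),\ 2uz',\ 2uz',\ k_6z'\big),
\]
and the choice of coefficients gives
\begin{align*}
\sum_i(-1)^i\gamma_i\varphi_i&=-c\eps_jz/2,\\
\psi_0(z)+\psi_6(z')-\sum_i\gamma_i\varphi_i^2&=c\eps_j^2z^2+g_j(z)+3u^2\Gamma(z+z')^2 .
\end{align*}
Hence \eqref{eq:block} equals
\[
c(a+\eps_jz)^2+\sum_{l<j}g_l(\xi^0_l)+g_j(z)+3u^2\Gamma(z+z')^2 .
\]
If $z'\ne-z$, this is at least $\Lambda$ for large $\Gamma$. If $z'=-z$, the vectors at the ends of the block are $(\boldsymbol\xi^0,z)$ and $(-\boldsymbol\xi^6,z')=-(\boldsymbol\xi^0,z)$, so \eqref{eq:good} holds. Every choice of $(\boldsymbol\xi^0,z)$ extends to such a flow, by induction.

At each level, $\Gamma$ and the new threshold can be taken to be integers bounded by a fixed polynomial in $m$, $1/\eps_j$, $|c|$, $|\Lambda|$ and $\max|g_l|$. Encoding lengths thus grow by a factor $2^{O(d)}$ in total. \done

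\subsection{Proof of Lemma \ref{lem:chain}}
\emph{Grouping the graph.} Divide the vertices into sets $V_1,\dots,V_r$ of size at most $r^2$. Each meets at most $4r^2$ edges. Place the edges one at a time into sets $E_1,\dots,E_r$, so that at most $9r$ edges of any $E_j$ meet any $V_i$. This is possible because each $V_i$ blocks at most $4r/9$ indices $j$, and an edge meets at most two sets $V_i$. Let $V_{ij}$ be the set of vertices of $V_i$ that lie on edges of $E_j$. Then $|V_{ij}|\le18r$.

Number the proper 3-colorings of all subgraphs $G[V_{ij}]$ by $1,\dots,Q$, where $Q=2^{O(r)}$. Give coloring $q$ the code $q+(2Q+1)q^2$. A sum of two codes determines $q+q'$ and $q^2+q'^2$, and hence the unordered pair of colorings. Let $m$ be $2r$ times the largest code.

\emph{Forcing subset sums.} Step $t\in[T]$ has \emph{level} $j$ and \emph{sign} $\sigma_t=(-1)^k$ if $t=(2k+1)2^{j-1}$. Start from $B_0=\emptyset$. Obtain $B_t$ from $B_{t-1}$ by adding $j$ if $\sigma_t=1$ and removing $j$ otherwise. This is the reflected Gray code, and it lists every subset of $[r]$.

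Write $a_t=A(\boldsymbol s_t)$ and $\delta_t=\sigma_t(a_t-a_{t-1})$. Then $|a_t|\le1/2$ and $|\delta_t|\le1$. Let $\mathbb E_j$ denote the average over steps of level $j$, and put $\bar\delta_j=\mathbb E_j\delta_t$. Call level $j$ \emph{consistent} if the vector $\sigma_t(\boldsymbol s_t-\boldsymbol s_{t-1})$ is the same for all its steps. An inconsistent level has two values $\delta_t$ that differ by at least $\omega=\eta_d/4$, by \eqref{eq:steep}. It has at most $2^{r-1}$ steps, so the variance $\operatorname{Var}_j$ of its values is at least $2^{-r}\omega^2$.

For a step $t$ of level $j$ and for $l<j$, put $h=2^{l-1}$ and
\[
X_{tl}=\sigma_t\sigma_{t-h}\big(a_{t+h-1}^2-a_{t-h}^2-a_{t+h}^2+a_{t-h-1}^2\big).
\]
For $1\le i\le h$, the steps $t-i$ and $t+i$ have the same level, which is at most $l$, and opposite signs. Suppose that levels $1,\dots,l$ are consistent. Induction on $i$ then gives $a_{t+i}-a_{t-1-i}=\sigma_t\delta_t$ for $0\le i\le h$. Using $i=h-1$ and $i=h$, we obtain
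\begin{equation}\label{eq:cross}
X_{tl}=2\delta_t\,\sigma_{t-h}(a_{t-h}-a_{t-h-1})=2\delta_t\bar\delta_l .
\end{equation}

Put $\rho=\omega^2/(2^{r+2}r^2)$ and define
\begin{align*}
\Phi_0&=\sum_j\rho^{2j}\,\mathbb E_j\delta_t^2+\sum_{l<j}\rho^{j+l}\,\mathbb E_jX_{tl}-\Big(\sum_j\rho^j\bar\delta_j\Big)^2\\
&=\sum_j\rho^{2j}\operatorname{Var}_j+\sum_{l<j}\rho^{j+l}\big(\mathbb E_jX_{tl}-2\bar\delta_j\bar\delta_l\big).
\end{align*}
The first line has the form \eqref{eq:chain}. If all levels are consistent, the second line and \eqref{eq:cross} give $\Phi_0=0$. Otherwise let $l_0$ be the first inconsistent level. The terms of the last sum with $l<l_0$ vanish. There are at most $r^2/2$ others, each at most $3\rho^{2l_0+1}$ in absolute value. Hence
\[
\Phi_0\ge\rho^{2l_0}\big(2^{-r}\omega^2-2r^2\rho\big)\ge2^{-r-1}\omega^2\rho^{2r}=:\Delta .
\]

\emph{Checking the coloring.} We obtain $\Phi$ from $\Phi_0$ by adding, through the tables $g_{tj}$, a penalty of one for each violation of the following conditions.
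\begin{itemize}[noitemsep]
\item Every entry of $\boldsymbol s_0$ is zero.
\item If $B_t=\{l\}$ and $i,j\in[r]$ satisfy $i+j\equiv l\pmod r$, then $s_{ti}$ is the code of a proper coloring of $G[V_{ij}]$.
\item If $|B_t|=2$, every entry of $\boldsymbol s_t$ is the sum of the codes of two \emph{compatible} colorings. This means that they agree on common vertices and that their union is proper.
\end{itemize}
For $t,i,j$ as in the second condition, we also impose the equation $s_{ti}=s_{t,r+j}$.

Suppose that a solution has $\Phi<\Delta$. Then all conditions hold and all levels are consistent. So there are vectors $\boldsymbol x_1,\dots,\boldsymbol x_r$ with $\boldsymbol s_t=\sum_{l\in B_t}\boldsymbol x_l$. For $l\equiv i+j$, entries $i$ and $r+j$ of $\boldsymbol x_l$ are the code of a proper coloring $\chi_{ij}$ of $G[V_{ij}]$. By the third condition for entry $i$, the colorings $\chi_{i1},\dots,\chi_{ir}$ agree. They therefore define one color for each nonisolated vertex of $V_i$. By the third condition for entry $r+j$, the colorings $\chi_{1j},\dots,\chi_{rj}$ are pairwise compatible, so no edge of $E_j$ is monochromatic. Thus $G$ is 3-colorable.

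Conversely, the restrictions of a 3-coloring of $G$ define such vectors $\boldsymbol x_l$. Their subset sums form a solution with entries in $[0,m/2]$ and $\Phi=0$. \done

\subsection{Proof of Theorem \ref{thm:lower}}
Let $G$ have $\nu$ vertices and maximum degree four, and put $r=\lceil\nu^{1/3}\rceil$. We convert the chain problem of Lemma \ref{lem:chain} into an arc system.

\emph{A row of registers.} Place registers $1,2,\dots$ side by side at positive positions. Registers $k$ and $k+1$ share an end site $v_k$, called a \emph{junction}. Scaling positions and heights by the same factor preserves derivatives, so we may choose the length of each register freely. Register $k$ has a \emph{type} $\boldsymbol\mu^k\in\{1,2\}^d$ and the weights $\eta_j/\mu^k_j$, which are $m$-steep. We write $\mathbf1$ for the all-ones vector and $\boldsymbol e_j$ for the $j$th unit vector.

Suppose that all registers satisfy \eqref{eq:good}. Define the \emph{content} $\boldsymbol s^k$ of register $k$ by $s^k_j=(-1)^k\xi^k_j/\mu^k_j$. At $v_k$, the two registers exert the force $(-1)^{k+1}(A(\boldsymbol s^k)+A(\boldsymbol s^{k+1}))$. If $v_k$ has coefficient $\gamma$, we add $2\gamma$ to the number $c$ of both registers. The net contribution to the energy is
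\begin{equation}\label{eq:junction}
\gamma\big(A(\boldsymbol s^k)-A(\boldsymbol s^{k+1})\big)^2 .
\end{equation}
If both contents equal $\boldsymbol s$, the net outflow from $v_k$ into the two registers is
\begin{equation}\label{eq:out}
(-1)^{k+1}\langle\boldsymbol\mu^{k+1}-\boldsymbol\mu^k,\boldsymbol s\rangle .
\end{equation}
The two outer ends of the row are open and have coefficient one. We cancel their terms by adding one to $c$ in the first and last registers.

Each variable $\boldsymbol s_t$ is represented by a run of consecutive registers. Junctions inside a run have a large coefficient $\Gamma$, and the junction between runs $t-1$ and $t$ has coefficient $\kappa_t$. Junctions are open unless stated otherwise. Run $t$ consists of the following disjoint groups.
\begin{itemize}[noitemsep]
\item One register of type $\mathbf1$. It receives the tables $g_{tj}$, and $c_t$ is added to its number $c$. All other registers have zero tables.
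\item For each equation $s_{tj}=s_{tj'}$, two registers of types $\mathbf1+\boldsymbol e_j$ and $\mathbf1+\boldsymbol e_{j'}$ with a closed junction between them. By \eqref{eq:out}, this junction imposes the equation.
\item If $\alpha_t\ne0$, one \emph{probe} for each $j\in[d]$. This is a group of four registers $k,\dots,k+3$ of types $\mathbf1,\mathbf1+\boldsymbol e_j,\mathbf1+\boldsymbol e_j,\mathbf1$, with $v_k$ and $v_{k+2}$ closed. We insert a register of type $\mathbf1$ before it if needed, so that $(-1)^{k+1}$ is the sign of $\alpha_t$.
\end{itemize}
The reciprocals of the junction positions may be any decreasing positive sequence. We choose them so that every probe has
\[
1/\beta_{v_k}-1/\beta_{v_{k+2}}=|\alpha_t|\eta_j .
\]

\emph{The hub.} Add an open site, the \emph{hub}, at position $0$ with height $\lambda_0>0$ and coefficient $1/(4\lambda_0^2)$. Join it to both closed junctions $v$ of every probe by an arc with bound $m$, function $\psi_e=0$, and quadratic $\lambda_0(1-\beta/\beta_v)^2$. This quadratic is positive except at $\beta_v$, where its derivative is zero. So it satisfies \eqref{eq:above} and exerts no force at $v$.

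A quadratic of a register is nonpositive at two points of that register and nonnegative at both ends. By strict convexity, it is positive outside the register. Thus \eqref{eq:above} holds for the whole system once $\lambda_0$ is smaller than the value at $0$ of every such quadratic.

Suppose that the registers of each run $t$ have a common content $\boldsymbol s_t$. By \eqref{eq:out}, the two hub arcs of a probe carry $(-1)^{k+1}s_{tj}$ and $-(-1)^{k+1}s_{tj}$. They add
\[
2\lambda_0(-1)^{k+1}\big(1/\beta_{v_k}-1/\beta_{v_{k+2}}\big)s_{tj}=2\lambda_0\alpha_t\eta_js_{tj}
\]
to the force at the hub. The hub therefore contributes $-\big(\sum_t\alpha_tA(\boldsymbol s_t)\big)^2$, and the total energy equals $\Phi$. Each run has a register of type $\mathbf1$, so the $\boldsymbol s_t$ lie in $[\pm m]^d$ and form a solution of the chain problem. Conversely, every solution with entries in $[0,m/2]$ arises from such a flow, by Lemma \ref{lem:reg}.

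\emph{Other flows.} If all registers satisfy \eqref{eq:good} but two adjacent contents in a run differ, then \eqref{eq:steep} and \eqref{eq:junction} give a term of at least $\Gamma\eta_d^2/16$. The other terms are bounded below independently of $\Gamma$. Choose $\Gamma$ so that these flows have energy at least $\Delta$. Then choose $\Lambda$ in Lemma \ref{lem:reg} so that the energy is also at least $\Delta$ whenever some register violates \eqref{eq:good}.

The minimum energy is now at most $0$ if $G$ is 3-colorable, and at least $\Delta$ otherwise. There are $O(r2^r)$ registers with $7^{2r}+1$ sites each, and all bounds and encoding lengths are $2^{O(r)}$. Lemma \ref{lem:real} gives an instance of \eqref{eq:clr} with one observation per entity and with $I,N\le2^{O(r)}$. An algorithm with running time $I^{o(\log^2I)}N^{O(1)}$ would decide whether $G$ is 3-colorable in time $2^{o(r^3)}=2^{o(\nu)}$, contradicting ETH. \done

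\end{document}
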